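\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\aff}{aff}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bc}{\bm{c}}
\newcommand{\hx}{\widehat{\bm{x}}}
\newcommand{\hc}{\widehat{\bm{c}}}
\newcommand{\hs}{\widehat{\bm{\sigma}}}

\title{The pretty good measurement learns mixed states\\ at the Holevo rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

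\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a classical label, and let $Q$ and $B$ be finite-dimensional quantum systems whose joint state depends on $X$.
Suppose we apply the pretty good measurement (PGM) to $Q$ and use the outcome to guess the state $\sigma$ of $B$.
We prove that the guess $\widehat\sigma$ satisfies
\[
    \E\tr\big(\sqrt{\sigma}\sqrt{\widehat\sigma}\big)\ \geq\ \exp\big(-I(X;B\mid Q)-I(Q;B\mid X)\big).
\]
The states may be mixed, $Q$ and $B$ may be entangled, and equality is attained.
Thus, for every finite prior, the PGM on $n$ copies performs full state tomography with expected infidelity at most twice the Holevo information added by copy $n+1$.
In dimension $d$, this increment determines the optimal error $R$ up to a factor $O(\log(d/R))$.

The inequality also applies to a \emph{single} copy of a many-body state.
If the state is a product, the PGM estimates all its factors with total expected squared Hellinger error at most the Holevo information of the ensemble.
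Correlations add a term equal to the total correlation.
Minimax gives non-constructive worst-case versions, including a quantum form of the Yang--Barron theorem that universal compression implies estimation.
The loss there is squared Hellinger distance; the classical statement, with relative entropy loss, fails for qubits.
We do not improve the $O(\log^2(m)/\eps^2)$ bound for shadow tomography.
\end{abstract}

{\small\noindent\textbf{A.I.\ disclosure.} The results and text of this paper were produced by an A.I.\ model.}

\tableofcontents

\section{Introduction}

Holevo information is the standard tool for proving that quantum states are hard to learn.
If $n$ copies carry too little information about the unknown state, then no measurement can find it.
One would like to run the argument in the other direction.
Suppose that $n$ copies carry so much information that one more copy would add almost nothing.
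Can we then write down the state?

In classical statistics, we can.
The information added by sample $n+1$ is exactly the expected relative entropy between the true distribution and its posterior mean.
This identity underlies the work of Barron~\cite{Bar87} and Yang and Barron~\cite{YB99}, which bounds estimation error in an arbitrary model by the cost of compressing its samples.
No estimator has to be designed for the model at hand.

The quantum question is harder because information can be present without being accessible.
One copy of a Haar-random state in dimension $d$ has Holevo information $\log d$, of which a measurement extracts less than one bit~\cite{JRW94}.
A small increment in Holevo information says that the next copy is predictable from the first $n$ \emph{as long as they are left unmeasured}.
Tomography asks for a classical description.

Grewal, Pelecanos, Spilecki, Tang, and Wright~\cite{GPSTW26} recently overcame this difficulty for individual observables.
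They bound the error of a variant of the \emph{pretty good measurement} (PGM) on one expectation value by an increment of relative entropy.
From this they derive dimension-free shadow tomography with $O(\log^2(m)/\eps^2)$ copies, a bound also obtained by Jeronimo, Huang, and Liu~\cite{JHL26}.
They point out that many algorithms for \emph{full} tomography are PGMs too.
Those algorithms are analyzed through the symmetries of a particular prior, and~\cite{GPSTW26} note the absence of a general justification for using the PGM in this role.

This paper gives a bound on the error of the PGM in full tomography that holds for every prior.
It requires no symmetry, and it does not require the data to consist of independent copies.

\subsection{Results}

All Hilbert spaces are finite-dimensional, all priors have finite support, and logarithms are natural.
We measure closeness by the \emph{affinity} and the \emph{squared Hellinger distance},
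\[
    \aff(\rho,\sigma)\coloneqq\tr\big(\sqrt\rho\sqrt\sigma\big),
    \qquad
    h^2(\rho,\sigma)\coloneqq 1-\aff(\rho,\sigma)=\tfrac12\big\|\sqrt\rho-\sqrt\sigma\big\|_2^2 .
\]
The infidelity $1-\|\sqrt\rho\sqrt\sigma\|_1^2$ lies between $h^2$ and $2h^2$, and the trace distance is at most $\sqrt2\,h$.

\begin{theorem}\label{thm:main}
Let $p$ be a prior on labels $x$.
Let $\omega_x$ be a state on $QB$ with marginals $\rho_x$ on $Q$ and $\sigma_x$ on $B$.
Draw $\bx\sim p$, measure $\rho_{\bx}$ with the PGM of the ensemble $\{p_x,\rho_x\}$, and call the outcome $\hx$.
Then
\[
    \E\aff(\sigma_{\bx},\sigma_{\hx})\ \geq\ \exp\big(-I(X;B\mid Q)-I(Q;B\mid X)\big),
\]
where the conditional mutual informations are those of $\sum_x p_x|x\rangle\langle x|\otimes\omega_x$.
\end{theorem}

The first term in the exponent measures what the label says about $B$ beyond what $Q$ says.
The second measures what $Q$ says about $B$ beyond what the label says, and it vanishes when each $\omega_x$ is a product.
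If both are small, then a measurement of $Q$ yields a classical description of the state of $B$.

To state the consequences, write $\chi(\{p_x,\rho_x\})$ for the Holevo information of an ensemble.
For a state $\rho$ on sites $A_1\cdots A_n$, write $\rho^t$ for its marginal on $A_t$, and $\rho^{\leq t}$ and $\rho^{<t}$ for its marginals on initial segments.
Its \emph{total correlation} is
\[
    \mathrm{TC}(\rho)\coloneqq D(\rho\,\|\,\rho^1\otimes\cdots\otimes\rho^n).
\]

\begin{theorem}[Average-case tomography]\label{thm:avg}
Let $\{p_x,\rho_x\}$ be any ensemble, and draw $\bx\sim p$.
\begin{enumerate}
\item Let $\chi_n\coloneqq\chi(\{p_x,\rho_x^{\otimes n}\})$. The PGM on $n\geq1$ copies satisfies
\[
    \E h^2(\rho_{\bx},\rho_{\hx})\ \leq\ 1-e^{-(\chi_{n+1}-\chi_n)}\ \leq\ \chi_{n+1}-\chi_n\ \leq\ \chi_n/n .
\]
\item If the $\rho_x$ are states on $A_1\cdots A_n$, then the PGM on one copy satisfies
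\[
    \sum_{t=1}^n\E h^2(\rho_{\bx}^t,\rho_{\hx}^t)\ \leq\ \chi(\{p_x,\rho_x\})+\E\mathrm{TC}(\rho_{\bx}).
\]
\end{enumerate}
\end{theorem}

The first inequality in part 1 is an equality when the ensemble is a pure-state $(n+1)$-design.
It is also close to tight for \emph{every} prior.
If $R$ is the least expected squared Hellinger error of any measurement on $n$ copies in dimension $d$, then Proposition~\ref{prop:converse} gives
\[
    R\ \leq\ \chi_{n+1}-\chi_n\ \leq\ 4R\,\big(2+\log(d/R)\big).
\]

Since Theorem~\ref{thm:avg} holds for all priors, we can follow~\cite{HW12,GPSTW26} and pass to the worst case by minimax.
Think of a state $\Sigma$ as a code for compressing the input.
Then $D(\rho\,\|\,\Sigma)$ is the redundancy of this code on the input $\rho$.

\begin{theorem}[Compression implies tomography]\label{thm:code}
For every state $\Sigma$ on $A_1\cdots A_n$ and every $\eta>0$, there is a measurement with outputs $\hs^1,\ldots,\hs^n$ such that, on one copy of any state $\rho$,
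\[
    \sum_{t=1}^n\E h^2(\rho^t,\hs^t)\ \leq\ D(\rho\,\|\,\Sigma)+\mathrm{TC}(\rho)+\eta .
\]
\end{theorem}

On an input $\tau^{\otimes n}$, a uniformly random one of these outputs estimates $\tau$ with expected error at most $(D(\tau^{\otimes n}\|\Sigma)+\eta)/n$.
This is the Yang--Barron bound, with its constant, for Hellinger loss.

Relative entropy can be infinite between nearby states, so it is a fragile way to measure how well a model fits.
Our last theorem avoids it.
For a product state $\sigma=\sigma^1\otimes\cdots\otimes\sigma^n$, define
\begin{equation}\label{eq:kappa}
    \kappa(\rho,\sigma)\coloneqq\sum_{t=1}^n h^2\big(\rho^{\leq t},\ \rho^{<t}\otimes\sigma^t\big).
\end{equation}
When $\rho$ is also a product, this is $\sum_t h^2(\rho^t,\sigma^t)$.
For every $\rho$ it is at most $\frac12D(\rho\,\|\,\sigma)$.

\begin{theorem}[Model selection from one copy]\label{thm:select}
Let $\sigma_1,\ldots,\sigma_M$ be product states on $A_1\cdots A_n$, and let $\pi_1,\ldots,\pi_M>0$ sum to one.
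There is a measurement with outcome $\hc\in[M]$ such that, on one copy of any state $\rho$, entangled or not,
\[
    \sum_{t=1}^n\E h^2(\rho^t,\sigma^t_{\hc})\ \leq\ C\cdot\min_{c\in[M]}\Big\{\kappa(\rho,\sigma_c)+\log\frac1{\pi_c}\Big\}.
\]
Here $C$ is an absolute constant.
\end{theorem}

For example, suppose a source emits $n$ independent systems.
Each is in one of $\ell$ known states, and the state changes at most $k$ times, at unknown positions.
There are at most $(n\ell)^{k+1}$ such histories.
One measurement therefore reconstructs the entire history with total expected error $O((k+1)\log(n\ell))$, in any dimension.

Many such estimation problems can be solved by the same measurement, even when they concern incompatible aspects of the input.

\begin{corollary}[State-valued shadows]\label{cor:shadows}
Let $\Lambda_1,\ldots,\Lambda_m$ be channels with a common input space.
For each $j$, let $\mathcal C_j$ be a finite nonempty list of candidate outputs.
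There is a measurement on $n$ copies of an arbitrary state $\tau$ that returns $\hs_j\in\mathcal C_j$ with
\[
    \sum_{j=1}^m\E h^2\big(\Lambda_j(\tau),\hs_j\big)\ \leq\ C\sum_{j=1}^m\Big(\min_{\sigma\in\mathcal C_j}h^2\big(\Lambda_j(\tau),\sigma\big)+\frac{\log|\mathcal C_j|}{n}\Big).
\]
\end{corollary}

This is a counterpart, for quantum states, of the mean-squared error bound for expectation values in~\cite[Section 2.4]{GPSTW26}.

\paragraph{What is not proved.}
Our guarantees are in expectation, and the worst-case measurements come with no efficient implementation.
Corollary~\ref{cor:shadows} bounds the sum of the $m$ errors, which does not make each of them small.
In particular, we do not settle whether $O(\log(m)/\eps^2)$ copies suffice for shadow tomography, or the conjecture of~\cite{GPSTW26} on average-case classical shadows.

\paragraph{Related work.}
The closest antecedent is the analysis in~\cite[Section 4.2]{GPSTW26}, which specializes a recovery inequality of Sutter, Berta, and Tomamichel~\cite{SBT17}.
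We compare it with our bound in Section~\ref{sec:recover}.
When $B$ is a classical copy of $X$, Theorem~\ref{thm:main} says that the PGM identifies $X$ with probability at least $e^{-H(X|Q)}$.
This case is known, through the conditional collision entropy~\cite{BCHLW08}.
Our use of complex interpolation follows work on recovery maps~\cite{Wil15,JRSWW18,SBT17}.

When both terms in the exponent vanish and all systems are classical, the hypothesis of Theorem~\ref{thm:main} is called \emph{double Markovity}~\cite{CK11}.
The theorem is thus a dimension-free stability statement for a pair of approximate quantum Markov chains.
A single approximate quantum Markov chain, by contrast, can be far from every exact one~\cite{ILW08,CSW12}.

Theorem~\ref{thm:select} is modeled on Birg\'e's theory of model selection for independent observations~\cite{Bir06}.
Its special case with identical sites is a form of quantum hypothesis selection, studied in trace distance by B\u adescu and O'Donnell~\cite{BO24}.
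Applying~\cite{GPSTW26,JHL26} to all pairwise tests selects among $M$ states to trace distance $\eps$ with $O(\log^2(M)/\eps^2)$ copies.
When the true state is on the list, Theorem~\ref{thm:select} needs $O(\log(M)/\eps^2)$.
Other recent work treats structured tomography by covering numbers~\cite{QLKZ26}, large deviations of unitarily invariant PGMs~\cite{GMPW26}, and tomography of dependent sources by recovery maps~\cite{HHS26}.

\section{Background}

We first explain what existing results say about the PGM in tomography.
We then describe two natural approaches to Theorem~\ref{thm:main} that fail, and the approach that we use.

\subsection{Comparing the PGM with the best measurement}

Barnum and Knill~\cite{BK02} showed that the PGM identifies a label with at most twice the optimal error probability.
Mishra, Lami, and Wilde~\cite{MLW26} proved the same factor of two for the mean-squared error of a real parameter.
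One can apply their theorem to each coordinate of $\sqrt{\sigma_x}$ and add up the results.
This shows that the PGM is within a factor of two of optimal in squared Hellinger error as well.

Such a comparison gives a rate only if we already know a good measurement.
For an expectation value we do, since we can measure the observable and average.
For a whole mixed state, there is in general no such competitor to compare against.
We need a bound on the error itself.

\subsection{Why recovery is not enough}\label{sec:recover}

Take $\omega_x=\rho_x\otimes\sigma_x$, and suppose that $I(X;B\mid Q)$ is small.
The argument of~\cite{GPSTW26}, applied with an observable chosen separately for each $x$, shows for the integral variant of the PGM that the mixture $\E[\sigma_{\hx}\mid\bx=x]$ is typically close to $\sigma_x$.
If $\sigma_x$ is pure, most terms of the mixture must then be close to $\sigma_x$.
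For mixed states this inference fails.
The maximally mixed state is an average of pure states, all of which are far from it.

One could instead invoke the theorem of Fawzi and Renner~\cite{FR15}, which provides a channel that approximately maps $\rho_x$ to $\rho_x\otimes\sigma_x$.
But the existence of such a channel does not make $\sigma_x$ learnable.
Let $B$ hold a Haar-random pure state in dimension $d$.
Let $Q$ hold a uniformly random $k\in\{1,\ldots,K\}$, together with $k$ further copies of that state.
Moving one copy from $Q$ to $B$, and decreasing $k$ by one, reproduces the joint state to trace distance $1/K$.
Yet no measurement of $Q$ estimates the state with expected fidelity above $(K+1)/(K+d)$~\cite{Hay98}.
So the proof must use more about conditional mutual information than the existence of a recovery map.

\subsection{Why the classical proof does not transfer}

Classically, the posterior mean has expected \emph{relative entropy} loss at most $\chi_n/n$.
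With two hypotheses this is at most $(\log 2)/n$.
No quantum measurement achieves this in general.

\begin{proposition}\label{prop:kl}
Let $n\geq2$.
Let $\psi_+$ and $\psi_-$ be equally likely pure qubit states with $|\langle\psi_+|\psi_-\rangle|^2=1-1/n$.
Every estimator $\hs$ that uses $n$ copies satisfies $\E D(\psi_{\bx}\|\hs)\geq\log(2n)/(16n)$.
\end{proposition}

\begin{proof}
Let $P_\pm$ be the two outcome distributions, and let $q$ be the posterior probability of $+$ given the outcome.
By Cauchy--Schwarz and monotonicity of fidelity,
\[
    \E[q(1-q)]=\sum_y\frac{P_+(y)P_-(y)}{2(P_+(y)+P_-(y))}
    \geq\frac14\Big(\sum_y\sqrt{P_+(y)P_-(y)}\Big)^2
    \geq\frac14\Big(1-\frac1n\Big)^n\geq\frac1{16}.
\]
The posterior mean has determinant $q(1-q)/n$.
Its smaller eigenvalue $\lambda$ therefore lies between $q(1-q)/n$ and $1/(2n)$.
Since the two states are pure, the loss conditioned on the outcome is at least the entropy of the posterior mean.
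That entropy is at least $\lambda\log(1/\lambda)\geq q(1-q)\log(2n)/n$.
\end{proof}

Prediction of Haar-random states under this loss is studied in~\cite{HDW26}.
For our purposes, the proposition shows that we cannot simply measure first and then repeat the classical argument.

\subsection{The approach}

The expected affinity achieved by the PGM turns out to be the squared Hilbert--Schmidt norm of a single operator $W$ on $QB$.
We bound this norm from below by testing $W$ against the square root of the average state on $QB$.
The resulting overlap appears on one edge of a strip, as the squared norm of an analytic family of vectors.
On the opposite edge, the derivative of that family is the entropy expression in Theorem~\ref{thm:main}.
The three-lines theorem compares the two.

Interpolation usually introduces imaginary powers of the average state, and hence leads to a rotated or integral PGM.
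Here these powers only conjugate $W$ by a unitary, which leaves its norm unchanged.
This is why our bound holds for the ordinary PGM.

\section{Preliminaries}

Random variables are in bold.
We write $H$ for von Neumann entropy and $D$ for relative entropy.
We set $H(B\mid Q)=H(QB)-H(Q)$ and $I(X;B\mid Q)=H(B\mid Q)-H(B\mid QX)$.
The Holevo information of an ensemble with average state $S$ is
\begin{equation}\label{eq:holevo}
    \chi(\{p_x,\rho_x\})=\sum_xp_xD(\rho_x\|S)=\min_\Sigma\sum_xp_xD(\rho_x\|\Sigma).
\end{equation}
It is at most the Shannon entropy of $p$.
Operators on $Q$ act as the identity on $B$.

We use Uhlmann's monotonicity form of Lieb's concavity theorem.

\begin{fact}[\cite{Lie73,Uhl77}]\label{fact:lieb}
Let $\Lambda$ be a channel, let $\rho$ and $\sigma$ be states, and let $K$ be a Hermitian operator on the output space. Then
\[
    \tr\big(\Lambda^\dagger(K)\,\rho^{1/2}\,\Lambda^\dagger(K)\,\sigma^{1/2}\big)
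    \leq\tr\big(K\,\Lambda(\rho)^{1/2}\,K\,\Lambda(\sigma)^{1/2}\big).
\]
\end{fact}

With $K=I$, this says that channels do not increase $h^2$.
In particular, $h^2$ is jointly convex.
Affinity is multiplicative over tensor products, and $h$ is a metric.
The standard inequality $D\geq-2\log\aff\geq2h^2$ and the telescoping identity
\begin{equation}\label{eq:chain}
    \sum_{t=1}^nD\big(\rho^{\leq t}\,\|\,\rho^{<t}\otimes\sigma^t\big)=D\big(\rho\,\|\,\sigma^1\otimes\cdots\otimes\sigma^n\big)
\end{equation}
give the bound $\kappa\leq D/2$ stated after~\eqref{eq:kappa}.

\subsection{The score of the PGM}

\begin{definition}[PGM and its score]\label{def:pgm}
Let $\{p_x,\rho_x\}$ be an ensemble on $Q$ with average state $S$.
Its PGM has effects $M_x=S^{-1/2}p_x\rho_xS^{-1/2}$ on the support of $S$, and is completed in any way off that support.
Given \emph{target} states $\sigma_x$ on $B$, its \emph{score} is
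\[
    \gamma\coloneqq\E\aff(\sigma_{\bx},\sigma_{\hx})
    =\sum_{x,y}p_xp_y\tr\big(\rho_xS^{-1/2}\rho_yS^{-1/2}\big)\cdot\aff(\sigma_x,\sigma_y).
\]
\end{definition}

Expanding the square shows that
\begin{equation}\label{eq:W}
    \gamma=\|W\|_2^2,\qquad\text{where}\quad
    W\coloneqq\sum_xp_x\,S^{-1/4}\rho_xS^{-1/4}\otimes\sqrt{\sigma_x}.
\end{equation}
Two further properties follow directly from the definition.
First, the score is multiplicative over independent products of ensembles and targets.
Second, merging labels commutes with forming the PGM: adding the effects within each class gives the PGM of the merged ensemble.

\begin{lemma}[Processing cannot raise the score]\label{lem:mono}
Keep the prior and the targets fixed, and let $\Lambda$ be a channel.
The score of $\{p_x,\Lambda(\rho_x)\}$ is at most the score of $\{p_x,\rho_x\}$.
\end{lemma}

\begin{proof}
Let $\{E_k\}$ be an orthonormal basis of the Hermitian operators on $B$.
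Put $S_k=\sum_xp_x\tr(E_k\sqrt{\sigma_x})\rho_x$.
By~\eqref{eq:W} and completing the square,
\[
    \gamma=\sum_k\big\|S^{-1/4}S_kS^{-1/4}\big\|_2^2
    =\sum_k\max_{K=K^\dagger}\Big\{2\tr(KS_k)-\tr\big(KS^{1/2}KS^{1/2}\big)\Big\}.
\]
Take a maximizer $K$ for the processed ensemble, and use $\Lambda^\dagger(K)$ for the original one.
The linear term is unchanged.
By Fact~\ref{fact:lieb}, the subtracted term does not increase.
\end{proof}

\subsection{Interpolation}

Let $F$ take values in a finite-dimensional Hilbert space.
Suppose it is analytic in a neighborhood of the strip $0\leq\Re z\leq b$ and bounded on the strip.
Write $N_r(F)=\sup_{s\in\mathbb R}\|F(r+is)\|$.
Hadamard's three-lines theorem, applied to the inner products of $F$ with unit vectors, gives
\begin{equation}\label{eq:three}
    N_r(F)\leq N_0(F)^{1-r/b}\,N_b(F)^{r/b}\qquad(0\leq r\leq b).
\end{equation}

\begin{lemma}\label{lem:deriv}
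If in addition $\|F(0)\|=N_0(F)=1$, then $N_b(F)\geq\exp\big(b\cdot\Re\langle F(0),F'(0)\rangle\big)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:three}, $\log\|F(r)\|\leq(r/b)\log N_b(F)$.
Divide by $r$ and let $r\to0^+$.
\end{proof}

\section{Average-case tomography}

The following problem separates the system that is measured from the state that is estimated.

\begin{problem}[Average-case tomography of a target]
An ensemble $\{p_x,\rho_x\}$ and targets $\{\sigma_x\}$ are known.
Given one copy of $\rho_{\bx}$, where $\bx\sim p$, output a classical description of a state $\hs$ that makes $\E h^2(\sigma_{\bx},\hs)$ small.
\end{problem}

Ordinary tomography is the case $\rho_x=\sigma_x^{\otimes n}$.
We use the same estimator throughout.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1: PGM tomography}
\begin{enumerate}
\item Measure the input with the PGM of $\{p_x,\rho_x\}$, obtaining $\hx$.
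\item Output $\hs=\sigma_{\hx}$.
\end{enumerate}}}
\end{center}

Its expected error is $1-\gamma$.
The measurement does not depend on the targets, so one outcome serves all choices of targets.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Write $S=\sum_xp_x\rho_x$ and $T=\sum_xp_x\omega_x$.
We first reduce to positive definite states.
Discard labels of probability zero, and restrict $Q$ to the support of $S$.
Then mix each $\omega_x$ with a small amount of the maximally mixed state on $QB$.
Entropies are continuous, and so is $\gamma$, because $S$ is now invertible.
It therefore suffices to treat the case in which every $\omega_x$ is positive definite.

We work in the Hilbert space of tuples $(Y_x)_x$ of operators on $QB$, with inner product $\sum_xp_x\tr(Y_x^\dagger Y'_x)$.
Define
\begin{equation}\label{eq:F}
    F(z)_x\coloneqq T^{z}\,S^{-z}\,\big(\rho_x^{2z}\otimes\sigma_x^{z}\big)\,\omega_x^{1/2-2z}.
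\end{equation}
This function is entire, and it is bounded on every vertical strip of finite width.
We need three facts about it.

\paragraph{Ingredient 1: the left edge.}
At $z=is$, the operator $F(z)_x$ is $\omega_x^{1/2}$ multiplied by unitaries.
Hence $\|F(is)\|^2=\sum_xp_x\tr\omega_x=1$.

\paragraph{Ingredient 2: the derivative.}
We have $F(0)_x=\omega_x^{1/2}$ and
\[
    F'(0)_x=\big(\log T-\log S+2\log\rho_x+\log\sigma_x-2\log\omega_x\big)\,\omega_x^{1/2}.
\]
Therefore
\begin{align*}
    \langle F(0),F'(0)\rangle
    &=-H(QB)+H(Q)-2H(Q\mid X)-H(B\mid X)+2H(QB\mid X)\\
    &=-\big(H(B\mid Q)-H(B\mid QX)\big)-\big(H(B\mid X)-H(B\mid QX)\big)\\
    &=-I(X;B\mid Q)-I(Q;B\mid X).
\end{align*}

\paragraph{Ingredient 3: the right edge.}
Let $z=\frac14+is$.
The last factor of~\eqref{eq:F} is now the unitary $\omega_x^{-2is}$, so it does not affect the norm.
Also $(T^z)^\dagger T^z=T^{1/2}$, and
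$(\rho_x^{2z}\otimes\sigma_x^z)(\rho_x^{2z}\otimes\sigma_x^z)^\dagger=\rho_x\otimes\sqrt{\sigma_x}$.
Thus
\begin{equation}\label{eq:edge}
\begin{split}
    \|F(z)\|^2
    &=\sum_xp_x\tr\Big(T^{1/2}\,\big(S^{-z}\rho_xS^{-\bar z}\otimes\sqrt{\sigma_x}\big)\Big)\\
    &=\tr\big(T^{1/2}\,S^{-is}\,W\,S^{is}\big)
    \ \leq\ \|T^{1/2}\|_2\,\|W\|_2\ =\ \sqrt\gamma .
\end{split}
\end{equation}
The inequality is Cauchy--Schwarz.
The last equality uses $\tr T=1$ and~\eqref{eq:W}.

\medskip
Now apply Lemma~\ref{lem:deriv} with $b=1/4$. The three ingredients give
\[
    \gamma^{1/4}\ \geq\ N_{1/4}(F)\ \geq\ \exp\Big(-\tfrac14\big(I(X;B\mid Q)+I(Q;B\mid X)\big)\Big).
\]
Taking fourth powers proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:avg}}

For part 1, let $Q$ consist of $n$ copies and let $B$ be one more.
Then $I(Q;B\mid X)=0$ and $I(X;B\mid Q)=\chi_{n+1}-\chi_n$.
Theorem~\ref{thm:main} gives the first inequality, and $1-e^{-u}\leq u$ gives the second.
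For the third, write $A_1,A_2,\ldots$ for the copies, so that
\[
    \chi_{k+1}-\chi_k=H(A_{k+1}\mid A_1\cdots A_k)-\E H(\rho_{\bx}).
\]
By strong subadditivity and exchangeability, these increments are nonincreasing in $k$.
The first $n$ of them sum to $\chi_n$, so the next is at most $\chi_n/n$.

For part 2, fix a site $t$ and take the targets to be $\rho_x^t$.
By Lemma~\ref{lem:mono}, the PGM on all sites scores at least as well as the PGM on $A_{<t}$.
Apply Theorem~\ref{thm:main} with $Q=A_{<t}$ and $B=A_t$, where $Q$ is trivial if $t=1$.
This yields
\[
    \E h^2(\rho^t_{\bx},\rho^t_{\hx})\leq I(X;A_t\mid A_{<t})+I(A_{<t};A_t\mid X).
\]
Sum over $t$.
By the chain rule, the first terms add up to the Holevo information.
By~\eqref{eq:chain}, the second terms add up to $\E\mathrm{TC}(\rho_{\bx})$.\qed

\subsection{How tight is the bound?}

Let $d[k]=\binom{d+k-1}{k}$, and let $\{p_x,\psi_x\}$ be a pure-state $(n+1)$-design in dimension $d$.
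For $k\leq n+1$, the average $k$-copy state is maximally mixed on the symmetric subspace, so $\chi_k=\log d[k]$.
The score of the PGM on $n$ copies is
\[
    d[n]\sum_{x,y}p_xp_y|\langle\psi_x|\psi_y\rangle|^{2n+2}=\frac{d[n]}{d[n+1]}=e^{-(\chi_{n+1}-\chi_n)}.
\]
So Theorem~\ref{thm:main} holds with equality.
The common value $(n+1)/(n+d)$ is the optimal fidelity of pure-state estimation~\cite{Hay98}.

For a general prior, the bound loses at most a logarithmic factor.

\begin{proposition}\label{prop:converse}
Suppose that $\omega_x=\rho_x\otimes\sigma_x$ and that $B$ has dimension $d$.
Let $R$ be the infimum of $\E h^2(\sigma_{\bx},\hs)$ over all measurements of $Q$. Then
\[
    R\ \leq\ I(X;B\mid Q)\ \leq\ 4R\,\big(2+\log(d/R)\big),
\]
where the right side is read as $0$ if $R=0$.
\end{proposition}

\begin{proof}
The left inequality follows from Theorem~\ref{thm:main}.
The right one uses a known comparison between relative entropy and Hellinger distance (see~\cite{FO24}), which we rederive.
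For $t\geq0$,
\[
    2t^2\log t-t^2+1\leq\big(2+2\max\{0,\log t\}\big)(t-1)^2 .
\]
For $t\leq1$ this follows from $\log t\leq(t-1)-(t-1)^2/2$.
For $t\geq1$ it is equivalent to $2(2t-1)\log t\leq(t-1)(3t-1)$, which follows from $\log t\leq(t-1/t)/2$.

Now let $\sigma$ and $\tau\succeq\lambda I$ be states, with $\lambda>0$.
For each pair of eigenvalues $u$ of $\sigma$ and $v$ of $\tau$, put $t=\sqrt{u/v}$.
Multiply the inequality by $v$ times the squared overlap of the two eigenvectors, and sum over all pairs.
The result is
\begin{equation}\label{eq:DH}
    D(\sigma\|\tau)\leq2\big(2+\log(1/\lambda)\big)\,h^2(\sigma,\tau).
\end{equation}

Take a measurement with outcome $\by$, estimate $\hs$, and error at most $r\in(0,1]$.
Set $\tau_{\by}=(1-r)\hs+rI/d$.
Convexity gives $\E h^2(\sigma_{\bx},\tau_{\by})\leq2r$.
Let $Y$ be the register that holds $\by$.
Since $B$ is independent of $Q$ given $X$, data processing and~\eqref{eq:DH} give
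\[
    I(X;B\mid Q)\leq H(B\mid Y)-H(B\mid X)\leq\E D(\sigma_{\bx}\|\tau_{\by})\leq4r\big(2+\log(d/r)\big).
\]
Let $r$ decrease to $R$.
\end{proof}

\section{Worst-case tomography}

We use the minimax theorem in a form that lets the error bound vary with the input.

\begin{lemma}\label{lem:minimax}
Let $\mathcal F$ be a family of states on a fixed space, and let $\mathcal Y$ be a finite set.
Let $L:\mathcal F\times\mathcal Y\to\mathbb R$ and $b:\mathcal F\to\mathbb R$.
Suppose that for every finite prior on $\mathcal F$, some POVM with outcomes in $\mathcal Y$ has $\E L(\bm\rho,\by)\leq\E b(\bm\rho)$.
Then a single POVM has $\E L(\rho,\by)\leq b(\rho)$ for every $\rho\in\mathcal F$.
\end{lemma}

\begin{proof}
The POVMs with outcomes in $\mathcal Y$ form a compact convex set.
The quantity $\E[L-b]$ is affine in the POVM and in the prior.
By the minimax theorem~\cite{Sio58}, the required inequalities can be met simultaneously on every finite subfamily.
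Each inequality defines a closed set of POVMs, so by compactness they can all be met.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:code}}

Let $\mathcal F$ consist of the states with $D(\rho\|\Sigma)<\infty$, since the claim is empty for the others.
The loss $L(\rho,\sigma)=\sum_th^2(\rho^t,\sigma^t)$ is uniformly continuous.
So there is a finite set $\mathcal Y$ of product states such that rounding a product estimate into $\mathcal Y$ raises the loss by at most $\eta$, for every $\rho$.

Given a prior on $\mathcal F$, run the PGM and round the product of the marginals of $\rho_{\hx}$.
By part 2 of Theorem~\ref{thm:avg} and by~\eqref{eq:holevo}, the expected loss is at most
$\E[D(\rho_{\bx}\|\Sigma)+\mathrm{TC}(\rho_{\bx})]+\eta$.
Now apply Lemma~\ref{lem:minimax}.\qed

\subsection{Model selection}

The term $I(Q;B\mid X)$ in Theorem~\ref{thm:main} is the average relative entropy between $\omega_x$ and a product state.
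At the cost of a constant factor, it can be replaced by a squared Hellinger distance.

\begin{lemma}[Robust form of the main inequality]\label{lem:robust}
Let $\{p_x,\omega_x\}$ be an ensemble on $QB$, with marginals $\rho_x$ on $Q$.
Let $\sigma_x$ be arbitrary states on $B$.
The PGM of $\{p_x,\rho_x\}$ satisfies
\[
    \E h^2(\sigma_{\bx},\sigma_{\hx})\ \leq\ 20\,I(X;B\mid Q)+2000\,\E h^2(\omega_{\bx},\rho_{\bx}\otimes\sigma_{\bx}).
\]
\end{lemma}

The lemma is proved in Section~\ref{sec:deferred}.
We first use it to prove a statement that contains both Theorem~\ref{thm:select} and Corollary~\ref{cor:shadows}.

\begin{theorem}\label{thm:general}
For $j\in[m]$, let $\Gamma_j$ be a channel from a common input space to an $n$-partite system.
Let $\{\sigma_{j,c}\}_c$ be a finite list of product states on its output, with positive weights $\pi_{j,c}$ that sum to one.
There is a measurement with outcome $(\hc_1,\ldots,\hc_m)$ such that, on one copy of any input $\rho$,
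\[
    \sum_{j=1}^m\sum_{t=1}^n\E h^2\big(\Gamma_j(\rho)^t,\sigma^t_{j,\hc_j}\big)
    \ \leq\ \sum_{j=1}^m\min_c\Big\{4002\,\kappa\big(\Gamma_j(\rho),\sigma_{j,c}\big)+40\log\frac1{\pi_{j,c}}\Big\}.
\]
\end{theorem}

\begin{proof}[Proof, assuming Lemma~\ref{lem:robust}]
By Lemma~\ref{lem:minimax}, it suffices to prove the bound on average over an arbitrary ensemble $\{p_x,\rho_x\}$.
Let $c_j(x)$ attain the $j$th minimum for the input $\rho_x$.
Run the PGM once, and output $\hc_j=c_j(\hx)$ for every $j$.
We bound each summand separately, so fix $j$ and drop it from the notation.

Write $\bc=c(\bx)$.
For each value $c$ of positive probability, define
\[
    \omega_c\coloneqq\E[\Gamma(\rho_{\bx})\mid\bc=c].
\]
Call the output sites $A_1,\ldots,A_n$, and let $Z$ be the register that holds $\bc$.

Merging labels commutes with forming the PGM.
Hence $(\bc,\hc)$ is distributed as the label and the PGM outcome for the ensemble of states $\E[\rho_{\bx}\mid\bc=c]$.
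The states $\omega_c^{<t}$ are obtained from these by a channel.
Apply Lemma~\ref{lem:mono}, and then Lemma~\ref{lem:robust} with $Q=A_{<t}$, $B=A_t$, and targets $\sigma_c^t$.
We obtain
\[
    \E h^2(\sigma^t_{\bc},\sigma^t_{\hc})
    \leq20\,I(Z;A_t\mid A_{<t})+2000\,\E h^2\big(\omega_{\bc}^{\leq t},\ \omega_{\bc}^{<t}\otimes\sigma_{\bc}^t\big).
\]

Sum over $t$.
The mutual informations add up to
\[
    I(Z;A_1\cdots A_n)\leq H(Z)\leq\E\log(1/\pi_{\bc}).
\]
By joint convexity of $h^2$, the Hellinger terms add up to at most $\bar\kappa\coloneqq\E\kappa(\Gamma(\rho_{\bx}),\sigma_{\bc})$.
Tracing out $A_{<t}$ in~\eqref{eq:kappa} also shows that $\sum_t\E h^2(\Gamma(\rho_{\bx})^t,\sigma_{\bc}^t)\leq\bar\kappa$.
The triangle inequality for $h$ now gives
\[
    \sum_t\E h^2\big(\Gamma(\rho_{\bx})^t,\sigma^t_{\hc}\big)
    \leq2\bar\kappa+2\big(20\,\E\log(1/\pi_{\bc})+2000\,\bar\kappa\big).
\]
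This is the required bound.
\end{proof}

Theorem~\ref{thm:select} is the case $m=1$ with $\Gamma_1$ the identity.
For Corollary~\ref{cor:shadows}, take $\Gamma_j=\Lambda_j^{\otimes n}$ and the list $\{\sigma^{\otimes n}:\sigma\in\mathcal C_j\}$ with uniform weights.
Then set $\rho=\tau^{\otimes n}$ and divide by $n$.

\subsection{Deferred proof}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
Let $\gamma$ be the score, and write
\[
    \tau_x=\rho_x\otimes\sigma_x,\qquad\Delta=I(X;B\mid Q),\qquad a=\E h^2(\omega_{\bx},\tau_{\bx}).
\]
We first prove the coarse statement
\begin{equation}\label{eq:coarse}
    \Delta\leq1\ \text{ and }\ a\leq\tfrac1{100}\quad\Longrightarrow\quad\gamma\geq e^{-10},
\end{equation}
and then sharpen it by taking tensor powers.

As in Section~\ref{sec:proof}, restrict $Q$ to the support of $S$.
Assume for now that all $\omega_x$ and $\sigma_x$ are positive definite.
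With $S$, $T$, and the Hilbert space of that section, define
\[
    G(z)_x\coloneqq T^zS^{-z}\rho_x^z\;\omega_x^{1/2-z},
    \qquad
    \widetilde G(z)_x\coloneqq T^zS^{-z}\rho_x^z\;\tau_x^{1/2-z}.
\]
Both have norm one on the imaginary axis.
Put $g(z)=G(z)/(1+2z)$ and $\widetilde g(z)=\widetilde G(z)/(1+2z)$.
We compare these on the line $\Re z=1/8$.

\paragraph{The first family is large.}
We have $\|g(0)\|=N_0(g)=1$, and
\[
    \langle g(0),g'(0)\rangle=\sum_xp_x\tr\big(\omega_x(\log T-\log S+\log\rho_x-\log\omega_x)\big)-2=-\Delta-2.
\]
Lemma~\ref{lem:deriv} with $b=1/8$ gives
\begin{equation}\label{eq:r1}
    N_{1/8}(g)\geq e^{-(\Delta+2)/8}.
\end{equation}

\paragraph{The second family is controlled by the score.}
We have $\widetilde G(z)_x=T^zS^{-z}(\rho_x^{1/2}\otimes\sigma_x^{1/2-z})$.
On $\Re z=1/4$, its squared norm is therefore the same expression as in~\eqref{eq:edge}.
The bound in~\eqref{eq:edge} did not use that $\sigma_x$ is a marginal of $\omega_x$.
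Hence $N_{1/4}(\widetilde G)\leq\gamma^{1/4}\leq1$.
On $\Re z=1/8$ we have $|1+2z|\geq5/4$, so~\eqref{eq:three} gives
\begin{equation}\label{eq:r2}
    N_{1/8}(\widetilde g)\leq\tfrac45\,\gamma^{1/8}.
\end{equation}

\paragraph{The two families are close.}
For real $s$, the function $f(u)=u^{1-2is}$ on $(0,\infty)$ has Lipschitz constant $|1-2is|=|1+2is|$.
If $P$ and $P'$ are positive definite, with eigenpairs $(u_k,e_k)$ and $(v_l,e'_l)$, then
\[
    \|f(P)-f(P')\|_2^2=\sum_{k,l}|f(u_k)-f(v_l)|^2\,|\langle e_k|e'_l\rangle|^2\leq|1+2is|^2\,\|P-P'\|_2^2 .
\]
Take $P=\sqrt{\omega_x}$ and $P'=\sqrt{\tau_x}$.
The prefactor $T^zS^{-z}\rho_x^z$ is unitary at $z=is$, so $N_0(g-\widetilde g)\leq\sqrt{2a}$.

On $\Re z=1/2$, the factor $\omega_x^{1/2-z}$ is unitary, and
\[
    \|G(z)\|^2=\sum_xp_x\tr\big(T\,S^{-z}\rho_xS^{-\bar z}\big)=\tr\big(T\,S^{-z}SS^{-\bar z}\big)=\tr T=1.
\]
Thus $N_{1/4}(G)\leq1$ by~\eqref{eq:three}.
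Since also $N_{1/4}(\widetilde G)\leq1$, we get $N_{1/4}(g-\widetilde g)\leq2/(3/2)=4/3$.
One more use of~\eqref{eq:three} gives
\begin{equation}\label{eq:r3}
    N_{1/8}(g-\widetilde g)\leq(2a)^{1/4}\,(4/3)^{1/2}.
\end{equation}

Together,~\eqref{eq:r1},~\eqref{eq:r2}, and~\eqref{eq:r3} imply
\[
    \tfrac45\,\gamma^{1/8}\ \geq\ e^{-(\Delta+2)/8}-(2a)^{1/4}(4/3)^{1/2}.
\]
By continuity, this inequality also holds when the $\omega_x$ and $\sigma_x$ are singular.
If $\Delta\leq1$ and $a\leq1/100$, its right side is at least $0.687-0.435>1/4$.
Then $\gamma\geq(5/16)^8>e^{-10}$, which proves~\eqref{eq:coarse}.

\paragraph{Tensor powers.}
Let $u=\Delta+100a$.
We must show that $1-\gamma\leq20u$, and we may assume that $u\leq1$.
Take $k$ independent instances of the ensemble, each with its own label and target.
The product instance has score $\gamma^k$ and conditional mutual information $k\Delta$.
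Its Hellinger term is $1-(1-a)^k\leq ka$.
Whenever $ku\leq1$, statement~\eqref{eq:coarse} therefore gives
\[
    1-\gamma\leq\log(1/\gamma)\leq10/k .
\]
If $u>0$, choose $k=\lfloor1/u\rfloor\geq1/(2u)$.
If $u=0$, let $k\to\infty$.
\end{proof}

\end{document}
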